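# A Short Proof of Value Function Decay for Linear-Quadratic Control of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning in a network is feasible when each agent's value function depends only weakly on distant agents. Olsson, Zhang, Tegling and Li proved this property for linear-quadratic problems with decoupled costs and spatially exponentially decaying dynamics. In this note, we give a short proof of their theorem, with the same constants and no auxiliary lemmas. Specifically, we measure a single closed-loop trajectory in a weighted norm and in the Euclidean norm, and observe that a geometric mean of the two resulting bounds is constant in time. The argument yields decay in the sum of two distances, where the original theorem has their maximum. We then recover the decay and truncation bounds for the Q-functions. Finally, an example shows that the stronger estimate has the best possible constant in its exponent.

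## I. INTRODUCTION

When the agents of a network interact locally, the optimal linear quadratic regulator (LQR) is often nearly local as well. Results of this kind are known for spatially invariant systems [1], for finite-range couplings [2], [3], and for spatially exponentially decaying (SED) couplings [4]. To learn a local controller from data, one also needs the individual value and Q-functions to be nearly local. This property underlies the scalable algorithms in [5] for Markov decision processes and in [6] for sparse, weakly interacting linear systems.

For SED systems, the property is the main theorem of Olsson, Zhang, Tegling and Li [7, Theorem 2]. Their proof adapts an argument of Zhang, Li and Li [4] and rests on five lemmas. Four of them track decay constants through matrix sums, two kinds of matrix products, and the cost matrix. The fifth approximates the solution of a Lyapunov equation by a partial sum, whose length is found by balancing two errors and rounding. We know of no other proof of this theorem. Decay for Lyapunov equations is also studied in [8], [9], but under different hypotheses and with different conclusions.

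**Contributions.** We prove [7, Theorem 2] directly, in a stronger form (Theorem 1). One inequality for a weighted vector norm replaces the four matrix lemmas. A constant geometric mean then gives the decay rate and both terms of the prefactor, with no approximating matrix and no truncation length to compute. Corollaries 2 and 3 recover the results of [7] on Q-functions.

The principle that locality controls early times and stability controls late times is taken from [4], [7]. Our two tools are also classical. Exponential weights are familiar from the Combes–Thomas method [10], and bounding two opposing geometric sequences by their geometric mean is a standard device of real interpolation [11]. The proofs invoke no result from these works.

**Notation.** The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. Vectors and matrices are partitioned by agent, with blocks $z_j$ and $[X]_{lj}$. The $i$th block row of $X$ is $[X]_{i:}$.

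## II. PRELIMINARIES & PROBLEM SETUP

### A. Network LQR with SED Structure

We use the model of [7]. The agents $[N]=\{1,\dots,N\}$ carry a nonnegative, symmetric function $\operatorname{dist}$ that satisfies the triangle inequality and $\operatorname{dist}(j,j)=0$. The state evolves as
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=Kx(t),$$
where $w$ is i.i.d. zero-mean Gaussian noise. Agent $i$ pays the stage cost $x_i^\top[S]_{ii}x_i+u_i^\top[R]_{ii}u_i$, with $[S]_{ii}\succeq0$ and $[R]_{ii}\succ0$. Throughout, we fix $i$ and write $d_j:=\operatorname{dist}(i,j)$.

*Definition 1 (Stability):* Let $\tau\ge1$ and $\rho>0$. We call $X$ *$(\tau,\rho)$-stable* if $\|X^k\|\le\tau e^{-\rho k}$ for $k=0,1,2,\dots$

*Definition 2 (Spatial decay):* We call $X$ *$(c,\gamma)$-SED* if
$$\|[X]_{lj}\|\le c\,e^{-\gamma\operatorname{dist}(l,j)}\quad\text{for all } l,j,$$
and *$(c,\gamma)$-SED away from $i$* if
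$$\|[X]_{lj}\|\le c\,e^{-\gamma\max(d_l,d_j)}\quad\text{for all } l,j.$$

The standing assumption is that of [7], where $\gamma$ is written $\gamma_{sys}$.

*Assumption 1:* $A$ is $(c_A,\gamma)$-SED and $B$ is $(c_B,\gamma)$-SED, where $\gamma>0$ and $c_A,c_B\ge1$.

**Problem Statement.** Given a stabilizing SED gain $K$, we seek explicit bounds on how strongly agent $i$'s value and Q-functions depend on distant agents.

### B. Individual Value Functions and Q-functions

Let $S_i$ and $R_i$ have $(i,i)$ blocks $[S]_{ii}$ and $[R]_{ii}$, and zeros elsewhere. Put
$$L:=A+BK,\qquad M:=S_i+[K]_{i:}^\top[R]_{ii}[K]_{i:}\succeq0 .$$
Up to additive constants caused by the noise, agent $i$'s value function is $V_i(x):=x^\top P_ix$ and its Q-function is the quadratic form of $H_i$, where
$$P_i=M+L^\top P_iL,\tag{1}$$
$$H_i=\begin{pmatrix}H_{i11}&H_{i12}\\H_{i12}^\top&H_{i22}\end{pmatrix}=\begin{pmatrix}S_i+A^\top P_iA&A^\top P_iB\\B^\top P_iA&R_i+B^\top P_iB\end{pmatrix}.\tag{2}$$
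If $L$ is $(\tau,\rho)$-stable, iterating (1) gives
$$V_i(x)=\sum_{k\ge0}(L^kx)^\top M(L^kx),\tag{3}$$
and hence
$$P_i\succeq0,\qquad \|P_i\|\le\frac{\|M\|\tau^2}{1-e^{-2\rho}}.\tag{4}$$

## III. SPATIAL DECAY FROM A WEIGHTED NORM

We measure a state or input vector, as seen from agent $i$, by
$$|z|:=\sum_{j=1}^Ne^{-\gamma d_j}\|z_j\| .$$
This norm is small for a unit vector supported far from $i$. Our main result shows that the value function is then small too. To state it, let
$$c_M:=\|[S]_{ii}\|+\|[R]_{ii}\|c_K^2,\qquad \beta:=Nc_A+N^2c_Bc_K,\qquad \theta:=\frac{\rho}{\rho+\ln\beta},$$
where $c_K$ is the SED constant of $K$. The proof is in Appendix A.

**Theorem 1.** *Let $K$ be $(c_K,\gamma)$-SED and let $A+BK$ be $(\tau,\rho)$-stable. Set*
$$c_{P_i}:=\frac{\|M\|\tau^2}{1-e^{-2\rho}}+2c_M,\qquad \gamma_{P_i}:=\theta\gamma=\frac{\rho\gamma}{\rho+\ln(Nc_A+N^2c_Bc_K)} .$$
*Then, for all $x\ne0$ and all $l,j\in[N]$,*
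$$V_i(x)\le c_{P_i}\big(|x|^{\theta}\|x\|^{1-\theta}\big)^2,\tag{5}$$
$$\|[P_i]_{lj}\|\le c_{P_i}e^{-\gamma_{P_i}(d_l+d_j)} .\tag{6}$$
*In particular, $P_i$ is $(c_{P_i},\gamma_{P_i})$-SED away from $i$.*

The last assertion is [7, Theorem 2], with identical constants. That theorem also assumes that $K$ is $\kappa$-truncated, which is not needed. On diagonal blocks, (6) doubles the decay rate.

*Remark 1:* On grids, the same proof removes $N$ from the rate. Take $0<\mu<\gamma$, define $|\cdot|$ with the weights $e^{-\mu d_j}$, and put
$$N_\mu:=\max_j\sum_le^{-(\gamma-\mu)\operatorname{dist}(l,j)}.$$
Inequality (7) in Appendix A becomes
$$e^{-\mu d_l}\|(Xz)_l\|\le c\sum_je^{-(\gamma-\mu)\operatorname{dist}(l,j)}e^{-\mu d_j}\|z_j\|\le c|z|,$$
and summing the first inequality over $l$ gives $|Xz|\le N_\mu c|z|$. The rest is unchanged, so (6) holds with $\beta=\max(2,\,N_\mu c_A+N_\mu^2c_Bc_K)$ and rate $\theta\mu$. On a square grid of any size, $N_\mu\le\coth^2((\gamma-\mu)/2)$.

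The bounds for the Q-function, [7, Corollaries 3 and 4], follow by applying (5) to the next state. Both are proved in Appendix B.

**Corollary 2.** *Under the hypotheses of Theorem 1, each of $H_{i11},H_{i12},H_{i22}$ is $(c_{H_i},\gamma_{P_i})$-SED away from $i$, where*
$$c_{H_i}:=\max\big(\|S_i\|+N^2c_A^2c_{P_i},\ N^2c_Ac_Bc_{P_i},\ \|R_i\|+N^2c_B^2c_{P_i}\big).$$

For $\kappa>0$, let $\underline X^\kappa$ be obtained from $X$ by setting to zero every block with $\max(d_l,d_j)\ge\kappa$.

**Corollary 3.** *Under the hypotheses of Theorem 1, each $H\in\{H_{i11},H_{i12},H_{i22}\}$ satisfies*
$$\|H-\underline H^\kappa\|\le\sqrt N\,c_{H_i}e^{-\gamma_{P_i}\kappa}.$$

*Remark 2:* The proof of this bound in [7, Appendix D] uses $(\sum_r\|x_r\|)^2\le\sum_r\|x_r\|^2$, which in general needs a factor $N$ on the right. Appendix B avoids that step and confirms the bound as stated.

## IV. EXAMPLE

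Consider $N$ scalar agents on a path, with $i=1$, $S=R=I$ and $B=K=0$. Let $(Ax)_j=e^{-\rho}x_{j+1}$ for $j<N$, and $(Ax)_N=0$. A state starting at agent $j$ visits agent 1 exactly once, at time $d_j=j-1$, so
$$[P_1]_{jj}=e^{-2\rho d_j}.$$
Theorem 1 applies with $\tau=c_B=1$, $c_K=0$, $\gamma=\rho+N$ and $c_A=e^N$. Then $c_{P_1}$ does not depend on $N$, while $\gamma_{P_1}=\rho\gamma/(\gamma+\ln N)\to\rho$ as $N\to\infty$. Taking $l=j=N$ shows that (6) becomes false if its exponent is multiplied by any constant larger than one.

## V. CONCLUSIONS AND FUTURE WORK

The spatial decay of an individual value function follows from inequality (5), which interpolates between a weighted norm and the Euclidean norm. The proof of (5) uses only norm bounds along one trajectory, so nonlinear networks are a natural next application.

## APPENDIX

### A. Proof of Theorem 1

If $N=1$, then $|x|=\|x\|$ and both claims follow from (4). So let $N\ge2$, which gives $\beta\ge2$.

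Since $d_j\le d_l+\operatorname{dist}(l,j)$, every $(c,\gamma)$-SED matrix $X$ satisfies
$$e^{-\gamma d_l}\|(Xz)_l\|\le c\sum_je^{-\gamma(d_l+\operatorname{dist}(l,j))}\|z_j\|\le c|z| .\tag{7}$$
Summing over $l$ gives $|Xz|\le Nc|z|$, so $|Lz|\le|Az|+|B(Kz)|\le\beta|z|$. Taking $l=i$ gives $\|(Kz)_i\|\le c_K|z|$. As also $\|z_i\|\le|z|$, we get $z^\top Mz\le c_M|z|^2$.

Put $p_k:=\beta^k|x|$ and $s_k:=e^{-\rho k}\|x\|$. The $k$th term of (3) is at most $c_Mp_k^2$ by the above, and at most $\|M\|\tau^2s_k^2$ by stability. Because $\theta\ln\beta=(1-\theta)\rho$, the geometric mean
$$g:=p_k^\theta s_k^{1-\theta}=|x|^\theta\|x\|^{1-\theta}$$
does not depend on $k$. For every $k$ we have $p_k\le g$ or $s_k\le g$, so
$$V_i(x)\le c_M\sum_{k:\,p_k\le g}p_k^2+\|M\|\tau^2\sum_{k:\,s_k\le g}s_k^2\le\Big(\frac{c_M}{1-\beta^{-2}}+\frac{\|M\|\tau^2}{1-e^{-2\rho}}\Big)g^2 .$$
Here each geometric series is summed from its largest term, which is at most $g^2$. Since $\beta\ge2$, this proves (5).

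Finally, let $x$ and $y$ be unit vectors supported on agents $l$ and $j$, so that $|x|=e^{-\gamma d_l}$ and $|y|=e^{-\gamma d_j}$. The Cauchy–Schwarz inequality for $P_i\succeq0$ and (5) give
$$x^\top P_iy\le\sqrt{V_i(x)V_i(y)}\le c_{P_i}e^{-\theta\gamma(d_l+d_j)} .$$
Maximizing over $x$ and $y$ proves (6). ∎

### B. Proof of Corollaries 2 and 3

Let $X,Y\in\{A,B\}$, and let $x,y$ be unit vectors supported on agents $l,j$. Then $\|Xx\|\le\sqrt Nc_X$ and $\|Yy\|\le\sqrt Nc_Y$, while $|Xx|\le Nc_Xe^{-\gamma d_l}$ by (7). From (5) and (4), respectively,
$$V_i(Xx)\le N^2c_X^2c_{P_i}e^{-2\gamma_{P_i}d_l},\qquad V_i(Yy)\le Nc_Y^2c_{P_i}.$$
Apply Cauchy–Schwarz, and repeat with the roles of $Xx$ and $Yy$ exchanged. This gives
$$\|[X^\top P_iY]_{lj}\|\le N^{3/2}c_Xc_Yc_{P_i}\,e^{-\gamma_{P_i}\max(d_l,d_j)} .\tag{8}$$
Since $S_i$ and $R_i$ vanish outside the $(i,i)$ block and $d_i=0$, Corollary 2 follows from (2) and (8).

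Truncation keeps the $(i,i)$ block. By (8), every block of $E:=H-\underline H^\kappa$ therefore has norm at most $\varepsilon:=N^{-1/2}c_{H_i}e^{-\gamma_{P_i}\kappa}$. For any $z$,
$$\|Ez\|^2\le N\varepsilon^2\Big(\sum_j\|z_j\|\Big)^2\le N^2\varepsilon^2\|z\|^2 .$$
Thus $\|E\|\le N\varepsilon$, which is Corollary 3. ∎
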